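# The Number of Samples Needed to Reconstruct Sparse Polynomials without Uniform Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recovery guarantees for sparse polynomials usually assume a uniformly bounded orthonormal system. Orthonormal polynomials can violate this assumption even when their weight is bounded away from zero. In this paper, we remove the assumption for univariate $s$-sparse polynomials of degree less than $n$. First, for every measure on an interval that satisfies the Szegő condition, orthogonal matching pursuit (OMP) reconstructs all such polynomials from $O(s\ln^6 n)$ suitably distributed random samples, with high probability. Then, for systems whose recurrence coefficients lie in an $\ell_p$ ball around the Chebyshev coefficients, we determine the worst-case number of samples up to logarithmic factors. The requirement here is near-best $s$-term approximation in $L^2$ of each fixed function with probability $0.9$. The answer is $\min\{s^{2p-1},\,n(s/n)^{1/(2p-1)}\}$ for $1\le p\le2$ and $\min\{s^3n^{1-2/p},\,s^{1/3}n^{1-2/(3p)},\,n\}$ for $p\ge2$. The upper bound is attained by independent samples and a convex program. The lower bound holds for all adaptive algorithms once $s$ exceeds a constant. The main tool is a maximal inequality for orthonormal polynomials under square-summable perturbations of the recurrence.

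**Keywords:** sparse polynomial; orthogonal matching pursuit; Szegő condition; Jacobi matrix; maximal inequality; recovery guarantee

**MSC:** 41A10; 42C05; 47B36; 94A20

## 1. Introduction

A function with a sparse expansion has few degrees of freedom, so one hopes to reconstruct it from few samples. Let $\mu$ be a probability measure on $\mathbb R$ with compact, infinite support, and let $\phi_0,\phi_1,\dots$ be its orthonormal polynomials. The polynomial

$$g(x)=\sum_{k=0}^{n-1}c_k\phi_k(x)$$

is called $s$-sparse if at most $s$ coefficients are nonzero. We ask how many samples its reconstruction needs when $\mu$ is not one of the classical measures.

Throughout, $n\ge3$ and $1\le s\le n$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 1.1. Compressed Sensing and the Reconstruction Problem

Let $\sigma_s(f)$ be the $L^2(\mu)$ distance from $f$ to the $s$-sparse polynomials. An algorithm knows $\mu$, $s$ and $n$. It evaluates an unknown continuous function $f:\mathbb R\to\mathbb R$ at no more than $m$ points, which it may choose randomly and adaptively, and it returns a polynomial $\hat g$. We call it *$\kappa$-accurate* if, for every $f$,

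$$\operatorname{Prob}\big(\|f-\hat g\|_\mu\le\kappa\,\sigma_s(f)\big)\ge0.9. \tag{1}$$

For $s$-sparse $f$, this means exact reconstruction. Let $m_\kappa(\mu,s,n)$ be the smallest $m$ for which a $\kappa$-accurate algorithm exists.

### 1.2. The Recovery Guarantee for Uniformly Bounded Systems

Kunis and Rauhut [2] showed that $s$ steps of OMP reconstruct all $s$-sparse trigonometric polynomials from $O(s^2\ln n)$ random samples. Huang, Feng and Wang [1], whose paper is our starting point, extended this to orthonormal systems bounded by $K$. They used $O(K^2s^2\ln n)$ samples and also treated noisy data. If $O(s)$ steps are allowed, then $O(K^2s\ln^4n)$ samples suffice [4,5].

Legendre polynomials enter this theory after multiplication by an explicit weight. Rauhut and Ward [6] introduced this preconditioning. They also covered Jacobi weights with parameters at least $-1/2$, and weights whose density with respect to the arcsine measure is positive and satisfies a Lipschitz–Dini condition. These results rest on classical uniform bounds for the polynomials.

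### 1.3. The Recovery Guarantee without Uniform Boundedness

Such bounds fail for general weights. Rakhmanov [7] disproved Steklov's conjecture that a weight bounded away from zero has bounded orthonormal polynomials inside the interval. Aptekarev, Denisov and Tulyakov [8] showed that the polynomial of degree $n$ can be of size $\sqrt n$, which makes the guarantees above empty.

The best value of $K^2$ that preconditioning can give is the *envelope integral*

$$K_n^2(\mu)=\int\max_{k<n}\phi_k^2\,d\mu. \tag{2}$$

It is attained by sampling proportionally to the integrand, as in Hampton and Doostan [9] and Krahmer and Ward [10]. The difficulty is to estimate (2). Sampling bounds are known for particular families, including Jacobi and exponential weights [9,11] and Legendre polynomials without preconditioning [12]. Dai, Ran and Temlyakov [13] recently showed that a random rotation of the basis makes (2) of order $\ln n$, but a rotation changes which functions are sparse. We know of no near-linear guarantee for general rough weights, and of no result that locates where a polylogarithmic dependence on $n$ ends.

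The related qualitative questions belong to spectral theory. Square-summable perturbations preserve absolutely continuous spectrum [14,15]. For Schrödinger operators with $L^p$ potentials, $p<2$, almost all generalized eigenfunctions at positive energy are bounded [16]. Random $\ell_p$ perturbations with $p>2$ can produce localization [17]. These results do not estimate (2), in which the singular part of $\mu$ also counts.

### 1.4. Contributions

We normalize the interval to $[-2,2]$ and write

$$x\phi_k=a_{k+1}\phi_{k+1}+b_k\phi_k+a_k\phi_{k-1},\qquad V_k=|a_k-1|+|b_k|, \tag{3}$$

where $a_k>0$, $a_0=1$ and $\phi_{-1}=0$. The case $V=0$ gives the Chebyshev polynomials of the second kind.

First, we show that $K_n^2(\mu)=O(\ln^2n)$ for every measure on $[-2,2]$ that satisfies the Szegő condition. No smoothness is needed, and the singular part is arbitrary. The known guarantees for OMP therefore extend to this whole class at the cost of a factor $O(\ln^2n)$ (Theorem 1).

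Second, we go beyond the Szegő class. For $1\le p<\infty$, let

$$M_p(s,n)=\begin{cases}\min\{s^{2p-1},\ n(s/n)^{1/(2p-1)}\},&1\le p\le2,\\[2pt] \min\{s^3n^{1-2/p},\ s^{1/3}n^{1-2/(3p)},\ n\},&p\ge2.\end{cases}$$

Our main result combines Theorems 2 and 3. For all $R>0$ and $\kappa\ge50$, there are $c,C,s_0$, depending only on $p,R,\kappa$, such that

$$\boxed{\ \frac{c\,M_p(s,n)}{\ln n}\ \le\ \sup_{\mu:\ \|V\|_p\le R}m_\kappa(\mu,s,n)\ \le\ C\,M_p(s,n)\ln^{11}n\qquad(s_0\le s\le n).\ } \tag{4}$$

Thus, for fixed $s\ge s_0$, polylogarithmically many samples suffice throughout the $\ell_p$ ball if and only if $p\le2$. At $p=2$, the cost is cubic in $s$ when $n\ge s^4$.

Section 2 collects known tools. Section 3 proves the recovery guarantees, and Section 4 proves their optimality in the sense of (4). Section 5 concludes.

## 2. Preparation

### 2.1. Orthonormal Polynomial Systems

Let $J$ be the Jacobi matrix given by (3), and let $J_0$ be this matrix for $V=0$. It represents multiplication by $x$ in $L^2(\mu)$. The probability measure $d\mu_k=\phi_k^2\,d\mu$ is the spectral measure of $J$ at the basis vector $e_k$. Every bounded Jacobi matrix with $a_k>0$ arises from some $\mu$.

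For nonreal $x$, put $u_k(x)=\int\phi_k(\xi)(x-\xi)^{-1}d\mu(\xi)$. This sequence is square-summable and satisfies the recurrence in (3) for $k\ge1$. We use the standard identities

$$a_k(\phi_ku_{k-1}-\phi_{k-1}u_k)=1\quad(k\ge1),\qquad \phi_ju_k=\big((x-J)^{-1}\big)_{jk}\quad(j\le k). \tag{5}$$

We also need spectral averaging.

**Proposition 1** ([21]). *If $b_l$ varies while all other recurrence coefficients are fixed, then $\int_{\mathbb R}\mu_l(S)\,db_l\le|S|$ for every Borel set $S$, where $|S|$ is its Lebesgue measure.*

### 2.2. Orthogonal Matching Pursuit

Each step of OMP selects the column of the measurement matrix that is most correlated with the residual. It then fits the data by least squares on all selected columns. The mutual coherence of a matrix is the largest absolute inner product between two distinct normalized columns.

**Proposition 2.** *(i) If the mutual coherence is less than $1/(2s-1)$, then OMP with normalized columns recovers every $s$-sparse vector in $s$ steps* [3].

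*(ii) Let $\Phi$ be the $m\times n$ matrix of an orthonormal system bounded by $K$, evaluated at independent samples from its measure and divided by $\sqrt m$. Let $m\ge CK^2s\ln^4n$. Then, with probability at least $1-1/n$, the output of $12s$ steps of OMP on $\Phi\mathbf c+\mathbf e$ satisfies $\|\hat{\mathbf c}-\mathbf c\|_2\le C\|\mathbf e\|_2$ for all $s$-sparse $\mathbf c$ and all $\mathbf e$* [4, Theorems 6.25 and 12.31].

### 2.3. The Rademacher–Menshov Inequality

**Proposition 3.** *Let $Z_0,\dots,Z_N$ belong to an $L^2$ space. Suppose that $\|Z_0\|^2\le A$ and that $\sum_i\|Z_{(i+1)2^h}-Z_{i2^h}\|^2\le A$ for every integer $h\ge0$. Then*

$$\big\|\max_j|Z_j|\big\|^2\le\big(2+\log_2(N+1)\big)^2A.$$

Indeed, the binary expansion of $j$ writes $Z_j-Z_0$ as a sum with at most one increment from each level $h$. Bound that increment by the square root of the sum of the squared increments of its level, and apply the triangle inequality.

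### 2.4. A Uniform Deviation Inequality

**Proposition 4** ([20, Theorem 2]). *Let $E$ be a Banach space in which*

$$\Big\|\frac{u+v}2\Big\|^2+\lambda^{-2}\Big\|\frac{u-v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2,$$

*and let $T_2$ be the type 2 constant of $E^*$. Let $X_1,\dots,X_m$, $m\ge2$, be independent copies of a random vector $X$ with $\|X\|_{E^*}\le K$. Put $A=C\lambda^4T_2K\sqrt{(\ln m)/m}$ and $\sigma^2=\sup_{\|v\|\le1}\mathbb E\langle X,v\rangle^2$. Then*

$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1m\sum_{i=1}^m\langle X_i,v\rangle^2-\mathbb E\langle X,v\rangle^2\Big|\le A^2+\sigma A.$$

## 3. The Recovery Guarantee and Reconstruction Error for General Polynomial Systems

We first treat the Szegő class, where an exact identity controls the envelope. For general systems, we estimate the mass near the endpoints and the envelope away from them, and then combine the two estimates.

### 3.1. The Recovery Guarantee for OMP under the Szegő Condition

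Let $\mu$ be supported on $[-2,2]$. Let $\nu$ be the arcsine probability measure there, and let $w$ be the density of the absolutely continuous part of $\mu$ with respect to $\nu$. The Szegő condition is

$$\mathcal E:=-\int\ln w\,d\nu<\infty.$$

**Lemma 1.** *We have $K_n^2(\mu)\le2e(1+\mathcal E)(3+\log_2n)^2$.*

**Proof.** Lift $\mu$ to the conjugation-invariant probability measure $\tilde\mu$ on the unit circle through $x=z+1/z$. Let $\pi_j$ be its orthonormal polynomials, with leading coefficients $\lambda_j$ and reversed polynomials $\pi_j^*$. On the circle, $|\pi_j^*|=|\pi_j|$. The Christoffel–Darboux formula and Szegő's theorem [19] give

$$\lambda_j\pi_j^*=\sum_{i\le j}\overline{\pi_i(0)}\,\pi_i,\qquad 1\le\lambda_j^2=\sum_{i\le j}|\pi_i(0)|^2\le e^{\mathcal E}.$$

Divide the indices $j<2n$ into at most $1+\mathcal E$ classes according to $e^h\le\lambda_j^2<e^{h+1}$. Apply Proposition 3 to the partial sums above, up to the last index of a class, with $A=e^{h+1}$. It shows that the maximum of $|\pi_j|^2$ over that class has integral at most $e(3+\log_2n)^2$.

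For $k\ge1$, the unit vector $\phi_k(z+1/z)$ lies in the span of $z^{-k},\dots,z^k$. By symmetry, it is orthogonal to $z^{-k+1},\dots,z^{k-1}$. The functions with these two properties form a plane with orthonormal basis $z^{-k+1}\pi_{2k-1}$, $z^{-k}\pi_{2k}^*$. Hence $\phi_k^2\le|\pi_{2k-1}|^2+|\pi_{2k}|^2$. Since $\phi_0=\pi_0$, the lemma follows. $\square$

**Theorem 1.** *Let $\mu$ be supported on $[-2,2]$ and satisfy the Szegő condition. Put $\rho=\max_{k<n}\phi_k^2/K_n^2(\mu)$, and draw $x_1,\dots,x_m$ independently from $\rho\,d\mu$. For an $s$-sparse polynomial $g$ and noise $\epsilon_i$, let*

$$\Phi_{ik}=\frac{\phi_k(x_i)}{\sqrt{m\rho(x_i)}},\qquad y_i=\frac{g(x_i)+\epsilon_i}{\sqrt{m\rho(x_i)}}. \tag{6}$$

*Each of the following statements holds with probability at least $1-1/n$.*

*(i) If $m\ge C(1+\mathcal E)s^2\ln^3n$, then $s$ steps of OMP with normalized columns reconstruct every $s$-sparse polynomial from noiseless data.*

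*(ii) If $m\ge C(1+\mathcal E)s\ln^6n$, then, for every $s$-sparse polynomial and every noise vector, $12s$ steps of OMP give*

$$\|\hat{\mathbf c}-\mathbf c\|_2^2\le\frac Cm\sum_{i=1}^m\frac{\epsilon_i^2}{\rho(x_i)}.$$

**Proof.** The functions $\phi_k/\sqrt\rho$ are orthonormal for $\rho\,d\mu$ and bounded by $K=K_n(\mu)$. Lemma 1 and Proposition 2(ii) give (ii).

For (i), we follow the coherence argument of [1,2]. Each function $\phi_j\phi_k/\rho$ is bounded by $K^2$ and has second moment at most $K^2$. By Bernstein's inequality, all entries of $\Phi^\top\Phi-I$ have modulus at most $1/(4s)$, except with probability $2n^2\exp(-cm/(K^2s^2))$. The mutual coherence is then at most $1/(4s-1)$, and Proposition 2(i) applies. $\square$

**Remark 1.** Applying the Rademacher–Menshov inequality to $\pi_j^*$ is a known idea in the study of almost everywhere convergence on the circle. The next two subsections supply a substitute when the Szegő condition fails.

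### 3.2. The Estimation for the Mass near the Endpoints

For the rest of Section 3, $\mu$ is any probability measure with compact, infinite support. Fix $q\in[1,2]$ and set

$$H=1+\sum_{k\le2n}V_k^q,\qquad N(\theta)=H\theta^{1-2q}.$$

The scale $\theta$ is always an integer power of two in $[1/n,2]$. Define

$$\Omega_\theta=\{x\in\mathbb R:|x|\ge2\cos\theta\},\qquad \Delta_\theta=\Omega_{2\theta}\setminus\Omega_\theta\quad(\theta\le1).$$

Note that $\Omega_2=\mathbb R$. For $\theta<1$, let $E_\theta$ be the set of $k<n$ for which $\sum_{|j-k|<1/\theta}V_j>\theta/4$. For $\theta\ge1$, let $E_\theta$ be empty.

**Lemma 2.** *We have $|E_\theta|\le CN(\theta)/\theta$, and $\mu_k(\Omega_\theta)\le32\theta$ for all $k<n$ outside $E_\theta$. Moreover, for every $B\subset\{0,\dots,n-1\}$,*

$$\sum_{k\in B}\mu_k(\Omega_\theta)\le C\big(\theta|B|+N(\theta)\big). \tag{7}$$

**Proof.** The case $\theta\ge1$ is trivial. For $k\in E_\theta$, Hölder's inequality gives $\sum_{|j-k|<1/\theta}V_j^q\ge c\theta^{2q-1}$. Summing over $k$ counts each $j$ at most $2/\theta$ times, which bounds $|E_\theta|$.

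Let $k\notin E_\theta$ and $d=1/\theta-1$. Define the polynomials $S_j$ by $S_j(2\cos t)=\sin((j+1)t)/\sin t$. Their recurrence gives

$$S_j(J)e_k=S_j(J_0)e_k+\sum_{i<j}S_{j-1-i}(J_0)(J-J_0)S_i(J)e_k.$$

All entries of $S_j(J_0)$ are $0$ or $1$. The vector $S_i(J)e_k$ is supported within distance $i$ of $k$, so for $i<d$,

$$\|(J-J_0)S_i(J)e_k\|_1\le\frac\theta2\,\|S_i(J)e_k\|_\infty.$$

Induction gives $\|S_j(J)e_k\|_\infty\le2$ for $j\le d$. Therefore $\int S_d^2\,d\mu_k=\|S_d(J)e_k\|_2^2\le8/\theta$. Since $|S_d|\ge1/(2\theta)$ on $\Omega_\theta$, we obtain $\mu_k(\Omega_\theta)\le32\theta$.

For a general $k$, apply this bound at the smallest scale $\theta'\ge\theta$ with $k\notin E_{\theta'}$. It follows that

$$\mu_k(\Omega_\theta)\le32\theta+64\sum_{\theta'\ge\theta}\theta'\,\mathbf 1_{E_{\theta'}}(k).$$

Summation over $B$ proves (7), because $\sum_{\theta'\ge\theta}N(\theta')\le2N(\theta)$. $\square$

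### 3.3. The Estimation for the Envelope

Fix a scale $\theta\le1$. Let $\Lambda=C_0\ln n$, where $C_0$ is a large absolute constant, and let $D=\lceil\Lambda^2/\theta\rceil$. Divide the indices into cells $Q_i=\{iD,\dots,(i+1)D-1\}$, and put

$$v_j=\frac{V_j+V_{j+1}}\theta,\qquad\gamma_i=\sum_{j\in Q_i}v_j.$$

The next lemma is our main estimate. It needs no smallness of $V$ outside the given cells.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. If the cells $Q_{i_0},\dots,Q_{i_1}$ lie in $[0,n)$, with $i_0<i_1$, and $\sum_{i=i_0}^{i_1}\gamma_i^2\le c_0$, then*

$$\int_{\Delta_\theta}\max\big\{\phi_k^2:\ k\in Q_{i_0+1}\cup\dots\cup Q_{i_1}\big\}\,d\mu\le C\theta\ln^2n.$$

We remove a phase from the solution and estimate the increments of the remaining amplitude by a contour integral. Removing such a phase and working at complex energies are familiar in spectral theory [16,18]. The point here is the increment bound (13), taken with respect to $\mu$ itself.

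**Proof.** Reflection of $\mu$ only changes the signs of the $b_k$. It therefore suffices to treat $x=2\cos t$ with $\theta\le t\le2\theta$.

**Step 1: The amplitude.** Let

$$\mathcal D=\{t\in\mathbb C:\ |\operatorname{Re}t-3\theta/2|+|\operatorname{Im}t|\le\theta\}.$$

This square lies in the strip $0<\operatorname{Re}t<\pi$, where $x=2\cos t$ is injective. Put $z=e^{it}$, and write $h^*(t)=\overline{h(\bar t)}$ in this proof. On $\mathcal D$, both $\sin(\operatorname{Re}t)$ and $|z-z^{-1}|$ are comparable to $\theta$. Define

$$P_j^\pm=\phi_j-z^{\pm1}a_j\phi_{j-1},\qquad U_j^\pm=u_j-z^{\pm1}a_ju_{j-1},$$

the latter for $j\ge1$ and nonreal $t$. Then $(P_j^+)^*=P_j^-$ and $(U_j^+)^*=U_j^-$. By (5),

$$P_j^+U_j^--P_j^-U_j^+=z-z^{-1}. \tag{8}$$

Let $j$ belong to one of the given cells, so that $v_j\le\sqrt{c_0}$. The matrix taking $(\phi_j,a_j\phi_{j-1})$ to $(\phi_{j+1},a_{j+1}\phi_j)$ has determinant one. It differs from its value at $V=0$ by $O(V_j+V_{j+1})$. The change of coordinates to $P^\pm$ has condition number $O(1/\theta)$. Consequently,

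$$\begin{pmatrix}P_{j+1}^+\\P_{j+1}^-\end{pmatrix}=\begin{pmatrix}z^{-1}(1+\alpha_j)&z^{-1}\beta_j\\ z\beta_j^*&z(1+\alpha_j^*)\end{pmatrix}\begin{pmatrix}P_j^+\\P_j^-\end{pmatrix}. \tag{9}$$

Here $\alpha_j,\beta_j$ are analytic near $\mathcal D$, are $O(v_j)$ on $\mathcal D$, and satisfy $(1+\alpha_j)(1+\alpha_j^*)=1+\beta_j\beta_j^*$. The pair $U^\pm$ also obeys (9). Set

$$W_{i_0D}=1,\qquad W_{j+1}=z\Big(\frac{1+\alpha_j^*}{1+\alpha_j}\Big)^{1/2}W_j,\qquad Z_j=W_jP_j^+,$$

using the principal square root. Then $W_j^*=1/W_j$, so $|W_j|=1$ for real $t$.

**Step 2: Two ratios.** Let $t\in\mathcal D$ with $\eta=\operatorname{Im}t>0$. Then $\operatorname{Im}x\le-c\theta\eta$, $\operatorname{Im}z\ge c\theta$ and $\operatorname{Im}z^{-1}\le-c\theta$. Summing the recurrence against the conjugate solution gives

$$\operatorname{Im}(a_j\phi_{j-1}\bar\phi_j)=-\operatorname{Im}x\sum_{i<j}|\phi_i|^2,\qquad \operatorname{Im}(a_ju_{j-1}\bar u_j)=\operatorname{Im}x\sum_{i\ge j}|u_i|^2.$$

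Thus $X=a_j\phi_{j-1}/\phi_j$ and $Y=a_ju_{j-1}/u_j$ satisfy $\operatorname{Im}X\ge0>\operatorname{Im}Y$. Consider

$$r_j=\frac{P_j^-}{P_j^+}=z^{-2}\frac{z-X}{z^{-1}-X},\qquad \tilde r_j=\frac{U_j^+}{U_j^-}=z^2\frac{z^{-1}-Y}{z-Y}.$$

In the two final fractions, the denominator has modulus at least $c\theta$ and differs from the numerator by $O(\theta)$. Hence $|r_j|,|\tilde r_j|\le C$. For small $c_0$, the recursion (9) and its inverse now give

$$|r_{j+1}|\le e^{-2\eta}|r_j|+Cv_j,\qquad |\tilde r_j|\le e^{-2\eta}|\tilde r_{j+1}|+Cv_j,\qquad \frac{Z_{j+1}}{Z_j}=1+O(v_j^2+v_j|r_j|).$$

The last relation uses the determinant identity after (9).

Put $\tau=e^{-2\eta D}$. Fix $k=iD$ and $l=i'D$, where $i_0<i\le i'\le i_1$. Summing over cells, we obtain

$$|r_{(h+1)D}|\le\tau|r_{hD}|+C\gamma_h,\qquad |\tilde r_{hD}|\le C(\tau+\gamma_h),\qquad \Big|\ln\frac{Z_l}{Z_k}\Big|\le C\sum_{i\le h<i'}\gamma_h\big(\gamma_h+|r_{hD}|\big). \tag{10}$$

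By Young's convolution inequality, the sequence $(r_{hD})_{i_0\le h\le i_1}$ has $\ell_2$ norm at most $C/(1-\tau)\le C+C/(\eta D)$. Also, by the Cauchy–Schwarz inequality, $\ln|W_l/W_k|\le-\eta D(i'-i)+C\sqrt{i'-i}$. Therefore

$$|Z_k/Z_l|+|W_l/W_k|\le Ce^{C/(\eta D)}. \tag{11}$$

**Step 3: The increments.** Let

$$\chi(t)=\exp\Big(-\frac{\theta}{t-\theta/2}-\frac{\theta}{5\theta/2-t}\Big).$$

This function is positive on $(\theta/2,5\theta/2)$ and at least $e^{-4}$ on $[\theta,2\theta]$. On $\partial\mathcal D$, it satisfies $|\chi(t)|\le\exp(-\theta/(2|\operatorname{Im}t|))$. In integrals against $\mu$, we regard it as a function of $x$, extended by zero.

For $h$ analytic near $\mathcal D$, Fubini's theorem and Cauchy's formula give

$$\int\chi\,h\,P_j^\pm\,d\mu=\frac1{2\pi i}\oint\chi\,h\,U_j^\pm\,dx. \tag{12}$$

The contour is the positively oriented image of $\partial\mathcal D$, and its length is $O(\theta^2)$. The decay of $\chi$ at the two real vertices justifies the computation for every $\mu$.

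For real $t$, we have

$$|Z_l-Z_k|^2=P_k^-P_k^++P_l^+P_l^--\frac{W_k}{W_l}P_k^+P_l^--\frac{W_l}{W_k}P_k^-P_l^+.$$

Let $F$ be the function obtained by changing the last factor of each term from $P$ to $U$. By (12), $\int\chi|Z_l-Z_k|^2d\mu=(2\pi i)^{-1}\oint\chi F\,dx$. Identity (8), used at $k$ and at $l$, shows that $F^*=F$. It thus suffices to bound $\chi F$ on the upper half of $\partial\mathcal D$. There, with $G_j=P_j^+U_j^-$,

$$F=r_k\tilde r_kG_k+\Big(1-\frac{Z_k}{Z_l}\Big)G_l-\Big(\frac{W_l}{W_k}\Big)^2\frac{Z_k}{Z_l}\,r_k\tilde r_lG_l.$$

Put $\Gamma=\sum_{h=i-1}^{i'}\gamma_h^2$.

Suppose first that $\eta\ge\theta/\Lambda$. Then $\tau\le e^{-2\Lambda}$. By (10), $|r_{hD}|\le C(\gamma_{h-1}+\tau)$ and $|\tilde r_{hD}|\le C(\gamma_h+\tau)$ for $i\le h\le i'$. These numbers are small, and (8) gives $G_j=(z-z^{-1})/(1-r_j\tilde r_j)$. Hence $|G_k|,|G_l|\le C\theta$. Now (10) and (11) yield

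$$|F|\le C\theta(\Gamma+n\tau)\le C\theta(\Gamma+1/n).$$

Suppose next that $\eta<\theta/\Lambda$. By (5), $|G_k|,|G_l|\le C/|\operatorname{Im}x|\le C/(\theta\eta)$. Using (11) and $\theta\ge1/n$, and taking $C_0$ large, we get

$$|\chi F|\le\frac C{\theta\eta}\exp\Big(-\frac\theta{2\eta}+\frac{C\theta}{\eta\Lambda^2}\Big)\le C\theta^{-2}e^{-\Lambda/4}\le\frac{C\theta}n.$$

These two cases also show that $|\chi G_k|\le C\theta$ on the upper half of $\partial\mathcal D$. The same bound holds on the lower half, since $G_k^*=G_k-(z-z^{-1})$. Multiplying by the length of the contour, we conclude that

$$\int\chi|Z_l-Z_k|^2d\mu\le C\theta^3\Big(\sum_{h=i-1}^{i'}\gamma_h^2+\frac1n\Big),\qquad\int\chi|Z_k|^2d\mu\le C\theta^3. \tag{13}$$

**Step 4: The maximum.** Apply Proposition 3 in $L^2(\chi\,d\mu)$ to the functions $Z_{iD}$, $i_0<i\le i_1$. Each level has at most $n$ increments and counts every $\gamma_h^2$ at most three times. Thus (13) gives

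$$\int\chi\max_i|Z_{iD}|^2d\mu\le C\theta^3\ln^2n.$$

For real $t$ and $k\in Q_i$, the recursion (9) gives $|P_k^+|\le e^{C\gamma_i}|Z_{iD}|$. Finally, $|\phi_k|\sin t=|\operatorname{Im}(P_k^+/z)|$, so $|\phi_k|\le C|Z_{iD}|/\theta$. This proves the lemma. $\square$

### 3.4. The Recovery Guarantee in Terms of the Recurrence Coefficients

The next lemma turns these estimates into an algorithm. The decoder is a weighted square-root LASSO, as in [22]. Here the weights penalize the columns that are unusually large at the sampled points. A maximum over the empty set is zero.

**Lemma 4.** *Let $\psi_0,\dots,\psi_{n-1}$ be measurable functions with $|\psi_k|\le|\phi_k|$ and $\|\phi_k-\psi_k\|_\mu^2\le10^{-4}/s$. Let $B(x)\subset\{0,\dots,n-1\}$ depend measurably on $x$, and put*

$$\Theta(x)=s\max_{k\notin B(x)}\psi_k(x)^2+\sum_{k\in B(x)}\psi_k(x)^2,\qquad T=1+\int\Theta\,d\mu,\qquad\rho=\frac{1+\Theta}T.$$

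*Draw $m\ge CT\ln^6n$ independent points from $\rho\,d\mu$. Form $\Phi$ as in (6), form $\Psi$ in the same way from the $\psi_k$, and let $y_i=f(x_i)/\sqrt{m\rho(x_i)}$. With $\Phi_k,\Psi_k$ denoting columns, let $\hat{\mathbf c}$ minimize*

$$2\|\Phi\mathbf z-\mathbf y\|_2+\sum_k\omega_k|z_k|,\qquad\omega_k=2\|\Phi_k-\Psi_k\|_2+\frac{0.04}{\sqrt s}. \tag{14}$$

*Then $\hat g=\sum_k\hat c_k\phi_k$ satisfies (1) with $\kappa=50$.*

**Proof.** Let $r=1+1/\ln n$, and equip $\mathbb R^n$ with the norm $\|\mathbf v\|_E^2=\|\mathbf v\|_2^2+\|\mathbf v\|_r^2/s$. The usual convexity and type estimates for $\ell_r$ and its dual give $\lambda^2\le C\ln n$ and $T_2\le C\sqrt{\ln n}$; see [20, Section 2].

Take $X=(\psi_k(x))_k/\sqrt{\rho(x)}$. Splitting its coordinates according to $B(x)$ gives $\|X\|_{E^*}^2\le e^2T$. Furthermore,

$$\Big\|\sum_kv_k(\phi_k-\psi_k)\Big\|_\mu\le\frac{0.01}{\sqrt s}\|\mathbf v\|_1, \tag{15}$$

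so $\sigma\le C$ in Proposition 4. Since $T\le2n^2$, that proposition and Markov's inequality show that, with probability at least $35/36$,

$$\Big\|\sum_kv_k\psi_k\Big\|_\mu^2\le\|\Psi\mathbf v\|_2^2+10^{-4}\|\mathbf v\|_E^2\qquad\text{for all }\mathbf v.$$

Together with (15), this gives $0.99\|\mathbf v\|_2\le\|\Psi\mathbf v\|_2+0.02\|\mathbf v\|_1/\sqrt s$. Consequently,

$$\|\mathbf v\|_2\le2\|\Phi\mathbf v\|_2+\sum_k\omega_k|v_k|\qquad\text{for all }\mathbf v. \tag{16}$$

Let $\mathbf c$, with support $S$, be the coefficient vector of a best $s$-sparse approximation to $f$. Put $\mathbf e=\mathbf y-\Phi\mathbf c$. Then

$$\mathbb E\|\mathbf e\|_2^2=\sigma_s(f)^2,\qquad\mathbb E\sum_{k\in S}\|\Phi_k-\Psi_k\|_2^2\le10^{-4}.$$

Except with probability $2/36$, we therefore have $\|\mathbf e\|_2\le6\sigma_s(f)$ and $(\sum_{k\in S}\omega_k^2)^{1/2}\le0.16$.

Let $\mathbf v=\hat{\mathbf c}-\mathbf c$. Comparing the values of (14) at $\hat{\mathbf c}$ and $\mathbf c$ yields

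$$2\|\Phi\mathbf v\|_2+\sum_k\omega_k|v_k|\le4\|\mathbf e\|_2+2\sum_{k\in S}\omega_k|v_k|\le4\|\mathbf e\|_2+\tfrac12\|\mathbf v\|_2.$$

By (16), $\|\mathbf v\|_2\le8\|\mathbf e\|_2$. Hence $\|f-\hat g\|_\mu\le49\sigma_s(f)$ with probability at least $11/12$. $\square$

**Theorem 2.** *Let $\mu$ be a probability measure with compact, infinite support. Let $q\in[1,2]$ and $H=1+\sum_{k\le2n}V_k^q$. Then*

$$m_{50}(\mu,s,n)\le CM\ln^{11}n,\qquad M=\min\Big\{Hs^{2q-1},\ n\Big(\frac{Hs}n\Big)^{1/(2q-1)},\ n\Big\}.$$

*The bound is attained by independent samples and the convex program (14).*

**Proof.** By Lemma 4, it suffices to choose $\psi_k$ and $B(x)$ so that $\int\Theta\,d\mu\le CM\ln^5n$. The trivial choice takes $\psi_k=\phi_k$ and puts all indices in $B(x)$. It gives $\int\Theta\,d\mu=n$.

Let $\theta_0=(Hs/n)^{1/(2q-1)}$. If $\theta_0\ge1$, then $M=n$ and the trivial choice suffices. Otherwise, we choose a smallest scale $\theta_*$ and treat $\Omega_{\theta_*}$ as follows.

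*Case 1: $1/s\le\theta_0<1$.* Here $M=n\theta_0=s\theta_0N(\theta_0)$. Choose $\theta_*\in[\theta_0,2\theta_0)$. Let $\psi_k=\phi_k$, and put all indices in $B(x)$ for $x\in\Omega_{\theta_*}$. By (7), $\int_{\Omega_{\theta_*}}\Theta\,d\mu\le CM$.

*Case 2: $\theta_0<1/s$.* Here $M=Hs^{2q-1}$. Let $\theta_*$ be the largest power of two not exceeding $10^{-4}/(32s)$. If $\theta_*<1/n$, then $n\le Cs\le CM$ and the trivial choice suffices. Otherwise, let $\psi_k=0$ on $\Omega_{\theta_*}$ when $k\notin E_{\theta_*}$, and let $\psi_k=\phi_k$ in all other cases. Put $B(x)=E_{\theta_*}$ on $\Omega_{\theta_*}$. Lemma 2 verifies the hypothesis of Lemma 4 and gives $\int_{\Omega_{\theta_*}}\Theta\,d\mu\le CN(\theta_*)\le CM$.

In both cases, the rest of the line is the union of $O(\ln n)$ sets $\Delta_\theta$ with $\theta_*\le\theta\le1$. At these scales, $(s\theta+1)N(\theta)\le CM$.

Fix such a scale, and consider the cells contained in $[0,n)$. Hölder's inequality gives

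$$\sum_i\gamma_i^q\le4\theta^{-q}D^{q-1}H\le C\Lambda^2N(\theta).$$

Scan the cells from left to right. Whenever the current sum of the $\gamma_i^2$ exceeds $c_0$, discard the last cell and start a new run. A completed run together with its discarded cell has $\sum\gamma_i^q\ge c_0$. Hence there are at most $C\Lambda^2N(\theta)$ runs.

Let $B_\theta$ consist of the discarded cells, the first cell of each run, and the fewer than $D$ indices after the last full cell. Then $\theta|B_\theta|\le C\Lambda^4N(\theta)$. Put $B(x)=B_\theta$ on $\Delta_\theta$. Applying Lemma 3 to each run, and (7) at scale $2\theta$ to $B_\theta$, we obtain

$$\int_{\Delta_\theta}\Theta\,d\mu\le C(s\theta+1)N(\theta)\ln^4n\le CM\ln^4n.$$

Summation over the scales completes the proof. $\square$

**Remark 2.** The upper bound in (4) follows by taking $q=\min\{p,2\}$, since Hölder's inequality gives $H\le1+R^q(2n+1)^{1-q/p}$.

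**Remark 3.** The Pollaczek polynomials are the classical example outside the Szegő class [23]. They satisfy $V_k=O(1/k)$, so $q=1$ gives $O(s\ln^{12}n)$ samples. More generally, Killip and Simon [15] proved that $V\in\ell_2$ exactly when the following three conditions hold:

- The essential support of $\mu$ is $[-2,2]$.
- The atoms $\xi_j$ outside this interval satisfy $\sum_j(|\xi_j|-2)^{3/2}<\infty$.
- $\int_{-2}^2\sqrt{4-x^2}\,\ln\mu'(x)\,dx>-\infty$.

For each such measure, Theorem 2 gives $O(s^3\ln^{11}n)$ samples.

## 4. The Optimality of the Recovery Guarantee

We construct many sparse polynomials that are concentrated on disjoint sets. An accurate algorithm must then visit most of these sets.

### 4.1. The Construction of the Measure

Take $a_k=1$ for all $k$. Starting at index $0$, place $T+1$ *free intervals* of $s$ indices, separated by $T$ *barriers*. Each barrier consists of $L$ cells of $d$ indices. Put

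$$I=\{2\cos t:\ 1/(2d)\le t\le1/d\}.$$

The growth computation below is a rescaled form of the Prüfer variable argument in [17].

**Lemma 5.** *There are absolute constants $\varepsilon_0$, $C_1$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$, $L=\lceil C_1\varepsilon^{-2}\ln n\rceil$ and $(T+1)s+TLd\le n$. Then the $b_k$ can be chosen so that $|b_k|\le\varepsilon d^{-2}+n^{-4}$ on the barriers, $|b_k|\le n^{-4}$ elsewhere, $b_k=0$ for $k\ge n$, and*

$$\sum_{k<l}\int_I|\phi_k\phi_l|\,d\mu\le n^{-8}, \tag{17}$$

*where the sum is over pairs in different free intervals.*

**Proof.** We may assume $T\ge1$. On each cell, take the constant value $\lambda/d^2$, where $\lambda$ is uniform on $[-\varepsilon,\varepsilon]$, independently for different cells. Then add to each $b_k$ with $k<n$ an independent variable that is uniform on $[-n^{-4},n^{-4}]$. Since $Ld\le n$, we have $d^2n^{-4}\le\varepsilon^3$.

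Fix $x=2\cos t\in I$, and put $z=e^{it}$ and $\zeta_j=z^{-1}\phi_j-\phi_{j-1}$. Then $\zeta_j\ne0$ and

$$\phi_j=-\frac{\operatorname{Im}\zeta_j}{\sin t},\qquad\zeta_{j+1}=z^{-1}\Big(\zeta_j+\frac{b_j}{\sin t}\operatorname{Im}\zeta_j\Big).$$

Each step is a real-linear map of determinant one. Without the added variables, one cell therefore acts by

$$\zeta\mapsto z^{-d}\big(A(\lambda)\zeta+B(\lambda)\bar\zeta\big),\qquad|A|^2-|B|^2=1.$$

Here $A(0)=1$ and $B(0)=0$. The Taylor coefficients of $A$ and $B$ are dominated by those of $e^{C\lambda}$, because $d\sin t\ge c$. Write $B/A=B_1\lambda+B_2\lambda^2+O(\varepsilon^3)$. Expansion to first order gives

$$|B_1|=\frac{\big|\sum_{j<d}z^{2j}\big|}{2d^2\sin t}=\frac{\sin(dt)}{2d^2\sin^2t}\ge c.$$

The added variables change the cell map by $O(d^2n^{-4})=O(\varepsilon^3)$. Let $w_i$ be the value of $\bar\zeta/\zeta$ at the entrance of the $i$th cell of a barrier. Across this cell, $\ln|\zeta|$ increases by

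$$\tfrac12|B_1|^2\lambda^2+\operatorname{Re}\big[(B_1\lambda+B_2\lambda^2)w_i-\tfrac12B_1^2\lambda^2w_i^2\big]+O(\varepsilon^3).$$

Moreover, $w_{i+1}=z^{2d}w_i+O(\varepsilon)$. As $dt\in[1/2,1]$, both $z^{2d}$ and $z^{4d}$ stay away from $1$. Hence $\sum_iw_i$ and $\sum_iw_i^2$ are $O(1+L\varepsilon)$.

For small $\varepsilon_0$, the conditional means of the $L$ increments therefore sum to at least $cL\varepsilon^2$. Each increment is $O(\varepsilon)$. By Azuma's inequality, for large $C_1$, a barrier multiplies $|\zeta|$ by at least $n^{30}$, except with probability $n^{-30}$. The free intervals together change $|\zeta|$ by a bounded factor.

For $k<l$ in different free intervals, let

$$S_{kl}=\big\{x\in I:\ |\phi_k|>n^{-20}(|\phi_l|+|\phi_{l-1}|)\big\}.$$

We have $|\phi_k|\le Cn|\zeta_k|$ and $|\zeta_l|\le|\phi_l|+|\phi_{l-1}|$. Each $x\in I$ thus belongs to $S_{kl}$ with probability at most $n^{-29}$, and $\mathbb E|S_{kl}|\le4n^{-29}$.

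The set $S_{kl}$ depends only on $b_0,\dots,b_{l-1}$. Averaging over the variable added to $b_l$ and using Proposition 1, we get $\mathbb E\mu_l(S_{kl})\le2n^{-25}$. The Cauchy–Schwarz inequality on $S_{kl}$ and on its complement gives

$$\mathbb E\int_I|\phi_k\phi_l|\,d\mu\le(2n^{-25})^{1/2}+2n^{-20}\le n^{-10}.$$

Summing over the pairs shows that some realization satisfies (17). $\square$

### 4.2. The Lower Bound for the Number of Sampling Points

**Theorem 3.** *Let $1\le p<\infty$, $R>0$ and $\kappa\ge1$. There are $c>0$ and $s_0$, depending only on these parameters, such that for all $s_0\le s\le n$ some measure with $\|V\|_p\le R$ satisfies*

$$m_\kappa(\mu,s,n)\ge\frac{c\,M_p(s,n)}{\ln n}.$$

**Proof.** We first prove that a measure from Lemma 5 satisfies

$$m_\kappa(\mu,s,n)\ge c_\kappa(T+1)s/d\qquad\text{if }d\le c_\kappa s, \tag{18}$$

where $c_\kappa\in(0,1)$ depends only on $\kappa$. We then choose the parameters.

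**Step 1: Localized sparse polynomials.** The interval $I$ has length at least $c/d^2$. Given $K\ge1$, and provided $d/s$ is small enough, it contains at least $cs/(Kd)$ disjoint intervals $I_i$ of length $K/(ds)$. Let $2\cos t_i$ be the center of $I_i$.

On the $h$th free interval, consider the coefficient vector

$$\sin^2\Big(\frac{\pi j}{s+1}\Big)e^{\mathrm ijt_i},\qquad j=1,\dots,s.$$

The first factor, extended by zero, has first differences $O(1/s)$ and second differences $O(1/s^2)$. Since $\sin t_i\le1/d$, applying $J-2\cos t_i$ multiplies the norm of this vector by at most $C/(ds)$. Take the larger of its real and imaginary parts and normalize it. This gives an $s$-sparse polynomial $g_{h,i}$ with

$$\|g_{h,i}\|_\mu=1,\qquad\|(x-2\cos t_i)g_{h,i}\|_\mu\le\frac C{ds}.$$

Let $0\le\chi_i\le1$ be continuous, equal to one on the middle half of $I_i$, and zero outside $I_i$. Then $\|(1-\chi_i)g_{h,i}\|_\mu\le C/K$.

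**Step 2: Disjoint supports.** Define the continuous functions

$$f_{h,i}=\chi_i\operatorname{sgn}(g_{h,i})\Big(|g_{h,i}|-\max_{h'\ne h}|g_{h',i}|\Big)_+.$$

At each real point, at most one of them is nonzero. Also,

$$|\chi_ig_{h,i}-f_{h,i}|^2\le\mathbf 1_I\sum_{h'\ne h}|g_{h,i}g_{h',i}|.$$

By (17), $\|f_{h,i}-g_{h,i}\|_\mu\le C/K+n^{-4}$. Choose $K$ and $s_0$ so that this is at most $1/(\kappa+2)$. Then $\|f_{h,i}\|_\mu>\kappa\sigma_s(f_{h,i})$, so the output $0$ is wrong for every $f_{h,i}$.

Let $N$ be the number of these functions. On the input $f=0$, a $\kappa$-accurate algorithm returns $0$ with probability at least $0.9$. Fix its random choices. The points queried on the zero input meet the nonzero sets of at most $m$ of the $f_{h,i}$. On all the others, the algorithm behaves exactly as on the zero input. Its average failure probability on the $f_{h,i}$ is thus at least $0.9-m/N$. This forces $m\ge0.8N$ and proves (18).

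**Step 3: The parameters.** Let $q=\min\{p,2\}$ and $H=n^{1-q/p}$. Take $s_0\ge1/c_\kappa$. For a small constant $c_1$, put

$$d=\max\Big\{1,\Big\lfloor\min\Big\{c_\kappa s,\Big(\frac n{Hs}\Big)^{1/(2q-1)}\Big\}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{c_1\min\{Hd^{2q-1},\,n/s\}}{\ln n}\Big\rfloor.$$

If $T=0$, there are no barriers, and we take $V=0$. Otherwise $(T+1)s\le n/2$, and we choose $\varepsilon$ as follows.

For $p\le2$, take $\varepsilon=\varepsilon_0$. Then $TLd\le Cc_1n\le n/2$, and

$$\|V\|_p\le(TLd^{1-2p})^{1/p}+n^{-3}\le(Cc_1)^{1/p}+n^{-3}.$$

For $p>2$, take $\varepsilon^2=4C_1Td(\ln n)/n$. Then $\varepsilon^2\le4C_1c_1\le\varepsilon_0^2$, $TLd\le n/2$, and

$$\|V\|_p\le n^{1/p}\varepsilon d^{-2}+n^{-3}\le2\sqrt{C_1c_1}+n^{-3}.$$

In both cases, Lemma 5 applies and $\|V\|_p\le R$, provided $c_1$ is small and $s_0$ is large. By (18), with $c$ now depending on $p,R,\kappa$,

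$$m_\kappa(\mu,s,n)\ge\frac c{\ln n}\min\{sHd^{2q-2},\ n/d\}.$$

If $Hs\ge n$, then $d=1$ and the minimum is $n$. Otherwise $Hd^{2q-1}\le n/s$, and the minimum equals

$$sHd^{2q-2}\ge c\min\big\{Hs^{2q-1},\ n(Hs/n)^{1/(2q-1)}\big\}\ge cM_p(s,n).$$

This proves the theorem. $\square$

## 5. Conclusions

Uniform boundedness is not needed to reconstruct sparse univariate polynomials from few samples. Under the Szegő condition alone, OMP reconstructs all $s$-sparse polynomials from a nearly linear number of suitably distributed samples. For $\ell_p$ perturbations of the Chebyshev recurrence, (4) gives the worst-case number of samples up to logarithmic factors. For large $n$, the exponent of $s$ rises from $1$ to $3$ as $p$ rises from $1$ to $2$. Beyond $p=2$, a power of $n$ is unavoidable.

The results have three limitations. The logarithmic factors have not been optimized. The sampling densities depend on $\mu$, and we have not studied the cost of drawing from them. Finally, Theorem 2 concerns each fixed function, whereas Theorem 1 holds for all sparse polynomials at once. We do not know whether $s^{2p-1}$ samples, up to logarithmic factors, also give a stable uniform guarantee for $1<p\le2$.

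## References

1. Huang, A.; Feng, R.; Wang, A. The sufficient conditions for orthogonal matching pursuit to exactly reconstruct sparse polynomials. *Mathematics* **2022**, *10*, 3703.
2. Kunis, S.; Rauhut, H. Random sampling of sparse trigonometric polynomials II: Orthogonal matching pursuit versus basis pursuit. *Found. Comput. Math.* **2008**, *8*, 737–763.
3. Tropp, J.A. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* **2004**, *50*, 2231–2242.
4. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Springer: New York, NY, USA, 2013.
5. Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* **2011**, *57*, 6215–6221.
6. Rauhut, H.; Ward, R. Sparse Legendre expansions via $\ell_1$-minimization. *J. Approx. Theory* **2012**, *164*, 517–533.
7. Rakhmanov, E.A. On Steklov's conjecture in the theory of orthogonal polynomials. *Math. USSR-Sb.* **1980**, *36*, 549–575.
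8. Aptekarev, A.; Denisov, S.; Tulyakov, D. On a problem by Steklov. *J. Amer. Math. Soc.* **2016**, *29*, 1117–1165.
9. Hampton, J.; Doostan, A. Compressive sampling of polynomial chaos expansions: Convergence analysis and sampling strategies. *J. Comput. Phys.* **2015**, *280*, 363–386.
10. Krahmer, F.; Ward, R. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.* **2014**, *23*, 612–622.
11. Jakeman, J.D.; Narayan, A.; Zhou, T. A generalized sampling and preconditioning scheme for sparse approximation of polynomial chaos expansions. *SIAM J. Sci. Comput.* **2017**, *39*, A1114–A1144.
12. Tran, H.; Webster, C. Analysis of sparse recovery for Legendre expansions using envelope bound. *arXiv* **2018**, arXiv:1810.02926.
13. Dai, F.; Ran, J.; Temlyakov, V.N. Basis selection, universal sampling discretization, and sampling recovery. *arXiv* **2026**, arXiv:2611.10402.
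14. Deift, P.; Killip, R. On the absolutely continuous spectrum of one-dimensional Schrödinger operators with square summable potentials. *Commun. Math. Phys.* **1999**, *203*, 341–347.
15. Killip, R.; Simon, B. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. Math.* **2003**, *158*, 253–321.
16. Christ, M.; Kiselev, A. WKB asymptotic behavior of almost all generalized eigenfunctions for one-dimensional Schrödinger operators with slowly decaying potentials. *J. Funct. Anal.* **2001**, *179*, 426–447.
17. Kiselev, A.; Last, Y.; Simon, B. Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Commun. Math. Phys.* **1998**, *194*, 1–45.
18. Denisov, S.A. On a conjecture by Y. Last. *J. Approx. Theory* **2009**, *158*, 194–213.
19. Simon, B. *Orthogonal Polynomials on the Unit Circle*; American Mathematical Society: Providence, RI, USA, 2005.
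20. Guédon, O.; Mendelson, S.; Pajor, A.; Tomczak-Jaegermann, N. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* **2008**, *24*, 1075–1095. Numbering as in arXiv:0801.3556.
21. Simon, B.; Wolff, T. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Commun. Pure Appl. Math.* **1986**, *39*, 75–90.
22. Adcock, B.; Bao, A.; Brugiapaglia, S. Correcting for unknown errors in sparse high-dimensional function approximation. *Numer. Math.* **2019**, *142*, 667–711.
23. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society: Providence, RI, USA, 1975.
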